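\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[nocompress]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem*{Definition}{Definition}

\begin{document}
\title{Linear Separability in Residual Network Flows:\\ A Closed-Form Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A residual network moves data along a flow until a linear classifier can separate them. The main theorem of Wang, Dou, Bao and Shi measures the cost of doing so: if two classes in $\R^d$ consist of $M$ subclasses separated by parallel hyperplanes, then a ReLU flow of width $w$ makes them linearly separable with $\lceil M/w\rceil$ layers and $2M+O(d)$ variables. Their proof and the related constructions in control theory find the weights recursively, each correcting the effect of the earlier ones. In this work we write all the weights down at once. We place a neuron midway between each two consecutive changes of class, and give the neurons equal weights of alternating sign. One telescoping sum then proves the theorem for every width and for whole regions, using at most $M-2$ neurons and $M+O(d)$ variables. We also give a short proof of the accompanying distance-diameter criterion, with a constant independent of the dimension.
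\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{R}{esidual} networks~\cite{he} can be studied through the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\frac{dx(t)}{dt}=f(x(t),\theta(t)),\qquad x(0)=x,
\end{equation}
in which time plays the part of depth~\cite{e,chen}. Since the last layer of a classifier is affine, the task of the flow is to carry the two classes to opposite sides of a hyperplane. It is natural to ask how many layers and parameters this takes.

Wang, Dou, Bao and Shi~\cite{wang} answer this question for clustered data in their analysis of diffusion residual networks. Their main result, Theorem~1 of~\cite{wang}, says that $\lceil M/w\rceil$ layers of width $w$ suffice when the $M$ clusters are separated by parallel hyperplanes. Two further statements supply this hypothesis: such hyperplanes exist when the clusters are small compared with their distances, and diffusion shrinks the clusters.

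The proof of the main result in~\cite{wang} has three stages. It steers single points one at a time with width one, solves a triangular linear system in each layer for larger widths, and finally passes from points to regions. The work arises because a neuron that places one cluster also displaces all later clusters, and the next weight has to make up for it. The simplest related argument we know, due to \'Alvarez-L\'opez, Orive-Illera and Zuazua~\cite{cluster}, avoids the linear systems but keeps this recursion.

The recursion disappears if the neurons bend midway between the separating hyperplanes. Suppose the class changes across the hyperplanes $u\cdot x=c_j$, where $c_0<\dots<c_r$, and let $u,v$ be orthogonal unit vectors. Our flow sends $x$ to
\[
x+2K\sum_{j=1}^{r}(-1)^j\,\sigma\Big(u\cdot x-\frac{c_{j-1}+c_j}{2}\Big)v,
\]
where $\sigma$ is the ReLU. For large $K$, the hyperplane $(u+v/K)\cdot z=c_0$ separates the images of the classes. Our contributions are the following.
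\begin{itemize}
\item We prove Theorem~1 of~\cite{wang} by evaluating this formula. There is no recursive choice of weights, no linear system, and no separate treatment of widths or of regions.
\item The network is smaller than the theorem requires. It has at most $M-2$ neurons, and all of its nonzero outer weights are the same vector up to sign.
\item We replace the spherical integrals behind Theorem~2 of~\cite{wang} by a choice of signs due to Bang~\cite{bang}. This removes the dimension from the bound.
\end{itemize}

Section~2 discusses earlier work and the origin of each ingredient. Section~3 fixes the model, and Section~4 states the results. Section~5 works out two examples, and Section~6 concludes. Complete proofs are in the appendices and rely on none of the cited results.

\section{Related Works}

\subsection{Classification by Neural ODEs}
If every neuron reads the coordinate $u\cdot x$ and pushes orthogonally to $u$, then that coordinate is conserved and the flow is a shear. We take this device from~\cite{wang}. Shears are also basic to the work of Ruiz-Balet and Zuazua~\cite{ruiz}, who classify $N$ points with $O(N)$ layers of width one. \'Alvarez-L\'opez, Hadj Slimane and Zuazua~\cite{interplay} interpolate $N$ points exactly with $2\lceil N/w\rceil$ layers of width $w$. For static networks, interpolation by a triangular system with $2N+d$ weights appears in Zhang et al.~\cite{zhang}.

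The closest argument to ours is the proof of Theorem~2.5 in~\cite{cluster}. It puts one neuron on each separating hyperplane, pushes in alternating directions, and runs each neuron until the next cluster has reached the correct side. It is written for finite sets and width one. It can be adapted to the setting of~\cite{wang}, but each running time still depends on where all the previous steps have left the data. In our proof no intermediate position is examined, and the neurons may act in any order. Section~5.2 shows that the two constructions also differ in the size of their weights.

More recent results move whole compact sets into prescribed balls, by semi-autonomous flows~\cite{cells} or by narrow feedforward networks~\cite{yang}. They rest on approximation theorems and do not give the counts considered here.

\subsection{Triangle Waves}
The signed distance to a family of parallel hyperplanes is a triangle wave with corners at the midpoints. This function and its ReLU expansion are known. Musin~\cite[Theorem~B.2]{musin} uses the expansion to bisect measures with one hidden layer, and the function is studied for $1$-Lipschitz networks in~\cite{lipschitz}. Those networks may discard the coordinates orthogonal to $u$, which a flow cannot do. Our observation is that a shear can store the nonlinear part of the wave in one such coordinate, while a tilted classifier supplies the linear part.

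\subsection{Separating Directions}
In~\cite{wang}, a direction that separates all pairs of clusters is found by bounding the spherical measure of the bad directions. For each pair, the bad directions lie in a slab, so this is an instance of the plank problem. We use the idea from Bang's solution of that problem~\cite{bang}, which is to maximize the length of a signed sum of the normals.

\section{ResNet Flows}

Let $\sigma(s)=\max(s,0)$. A \emph{ResNet flow of width $w$} is the equation~\eqref{eq:ode} on $0\le t\le1$ with
\begin{equation}\label{eq:field}
f(x,\theta(t))=\sum_{i=1}^{w}a_t^{(i)}\,\sigma\big(\w_t^{(i)}\cdot x+b_t^{(i)}\big),
\end{equation}
where $a_t^{(i)},\w_t^{(i)}\in\R^d$ and $b_t^{(i)}\in\R$. Each summand is a \emph{neuron}, and $a_t^{(i)}$ is its outer weight. The flow has \emph{$n$ layers} if $\theta$ is constant on each interval $[k/n,(k+1)/n)$. The corresponding discrete ResNet is
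\begin{equation}\label{eq:euler}
x^{k+1}=x^k+\tfrac1n f\big(x^k,\theta(k/n)\big),\qquad 0\le k<n.
\end{equation}
We count as in the appendix of~\cite{wang}: a variable shared by several neurons is counted once, and ``$M/w$ layers'' means $\lceil M/w\rceil$ layers.

\section{Analysis of Linear Separability}

\subsection{Structured Data Assumption}
The data lie in $S=S_1\cup S_2\subset\R^d$, where the classes $S_1,S_2$ are disjoint and nonempty. Together they are partitioned into $M$ bounded \emph{subclasses} $\Gamma_1,\dots,\Gamma_M$, each contained in one class. These are the sets $S_{i,j}$ of~\cite{wang}. We discard empty ones, which only lowers $M$. The structured data assumption involves two constants $D,L>0$.\footnote{The displayed definitions of distance and diameter in~\cite{wang} carry an exponent $2$. Its proofs and examples use the Euclidean distance itself, and so do we.}

\smallskip
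\noindent(A) Each $\Gamma_i$ lies in a closed ball of radius $D/2$.

\noindent(B) Points of different subclasses are at least $L$ apart.
\smallskip

The main theorem uses only the boundedness of $S$.

\subsection{Theoretical Analysis}

\begin{Definition}
Two sets are \emph{linearly separable} if some affine function is negative on one and positive on the other. The subclasses are \emph{separated by $M-1$ parallel hyperplanes} if the hyperplanes have positive distance from $S$ and each of the $M$ regions they cut out contains exactly one subclass.
\end{Definition}

\begin{Theorem}\label{thm:1}
Let $d\ge2$, and suppose that the subclasses are separated by $M-1$ parallel hyperplanes. Let $w,n$ be positive integers with $nw\ge M-2$. Then there is a ResNet flow of width $w$, with $n$ layers and at most $M+2d$ variables, for which the sets
\[
F_i=\{x(1):x(0)\in S_i\},\qquad i=1,2,
\]
are linearly separable. It has at most $M-2$ nonzero neurons, and the discrete ResNet~\eqref{eq:euler} has the same output.
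\end{Theorem}

Taking $n=\lceil M/w\rceil$ gives Theorem~1 of~\cite{wang}, with $M+2d$ in place of $2M+O(d)$. The proof is in Appendix~A. It shows that the classifier's score is the signed distance from the input to the nearest change of class, up to an error too small to affect its sign.

\begin{Remark}
We have made explicit two conventions that are tacit in~\cite{wang}. The first is $d\ge2$. A flow on the line preserves order, so it cannot separate three alternately labeled points (see also~\cite{ruiz}). The second is the positive distance in the definition. It is automatic for closed subclasses lying between the hyperplanes, and in particular for finite samples, the only sets for which~\cite{wang} defines linear separability. Theorem~\ref{thm:2} also provides it. Remark~\ref{rem:touch} discusses non-closed regions that accumulate on a hyperplane.
\end{Remark}

The next result gives a sufficient condition for the hypothesis of Theorem~\ref{thm:1}.

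\begin{Theorem}\label{thm:2}
Assume (A) and (B). If
\[
\frac LD>\frac{M(M-1)}2,
\]
or if $d=1$ and $L/D>1/2$, then the subclasses are separated by $M-1$ parallel hyperplanes.
\end{Theorem}

Theorem~2 of~\cite{wang} assumes $L/D\ge M(M-1)\sqrt\pi\,d/4$. Since $\sqrt\pi>1$, this implies our first condition when $d\ge2$ and our second when $d=1$. In the proof, the normal of the hyperplanes is the longest signed sum of the unit vectors joining the centers of the balls. See Appendix~B.

Finally, we recall how diffusion produces a large ratio. Let points $x_1,\dots,x_N\in S$ evolve by
\[
\frac{dx_i(t)}{dt}=-\gamma\sum_{j=1}^Nw_{ij}\big(x_i(t)-x_j(t)\big),
\]
where $\gamma>0$ and $w_{ij}=w_{ji}\ge0$. Let $G$ be the graph whose edges are the pairs with $w_{ij}>0$.

\begin{Proposition}[{\cite[Proposition~1]{wang}}]\label{prop:1}
Assume that the subclasses are convex and satisfy (B), and that the points in each one form a connected component of $G$. Then there are $C,\lambda>0$ such that, at every time $t\ge0$, the moving groups of points satisfy (B) with the same $L$ and (A) with $D=Ce^{-\lambda t}$.
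\end{Proposition}

Appendix~C contains the standard proof, for which we claim no novelty. Thus Theorem~\ref{thm:2} applies after a finite diffusion time, and for $d\ge2$ Theorem~\ref{thm:1} then classifies the diffused points.

\section{Examples}

\subsection{XOR}
Let $S_1$ consist of the discs of radius $1/2$ about $(0,0)$ and $(2,2)$, and $S_2$ of those about $(0,2)$ and $(2,0)$. The construction uses only the hyperplanes where the class changes, so the discs of $S_2$ may share a slab. In coordinates $(\xi,\eta)$, take the lines $\xi+\eta=1$ and $\xi+\eta=3$, with $v=(1,-1)/\sqrt2$ and $K=10$. We obtain the one-neuron flow
\[
\frac{d}{dt}(\xi,\eta)=10\,\sigma(\xi+\eta-2)\,(-1,1).
\]
At time $1$, the line $11\xi+9\eta=10$ separates the classes.

\subsection{Alternating Segments}
This example shows why the position of the corners matters. Fix $0<\delta<1/2$, and give the segment $[j+\delta,j+1-\delta]\times\{0\}$ the label $(-1)^j$ for $0\le j<M$. Let $\phi(s)$ be the classifier's score for the input $(s,0)$.

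Suppose that the corners lie on the separating lines $s=1,\dots,M-1$ and that the classifier reads the second coordinate, as in~\cite{cluster}. Then $\phi$ is a positive constant on $[0,1]$ and is affine on each $[j,j+1]$. Put $p_j=(-1)^{j-1}\phi(j)$. A correct sign at $s=j+\delta$ means that
\[
p_{j+1}>\frac{1-\delta}{\delta}\,p_j.
\]
So the scores, and with them the required displacements, grow exponentially along the segments. With corners at the midpoints, all outer weights have the same size and $\delta\le|\phi|\le1$ on the data.

\section{Conclusion}
The separability theorem of Wang, Dou, Bao and Shi follows from one explicit shear and one telescoping sum. Placing the corners midway between the changes of class makes all weights equal up to sign, so that only their common size has to be chosen. Bang's choice of signs then gives the hypothesis of the theorem from a distance-diameter ratio that does not depend on the dimension.

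\appendices

\section{Proof of Theorem 1}

\begin{proof}
Keep only the hyperplanes across which the class changes. Write them as $u\cdot x=c_j$, with $\|u\|=1$ and $c_0<\dots<c_r$, so that $r\le M-2$. Let $\delta>0$ be their distance from $S$. Choose a unit vector $v\perp u$ and a number $K>0$ with $|v\cdot x|<K\delta$ on $S$. Put $m_j=(c_{j-1}+c_j)/2$.

Distribute the $r$ neurons
\[
2nK(-1)^j\,\sigma(u\cdot x-m_j)\,v,\qquad j=1,\dots,r,
\]
among the $n$ layers, at most $w$ to a layer, and set the remaining neurons to zero. The variables are $u,v,K,m_1,\dots,m_r$, fewer than $M+2d$ numbers. Since $v\perp u$, the value $s=u\cdot x(t)$ is constant along each trajectory. Each neuron therefore contributes a constant velocity for time $1/n$. Hence the scheme~\eqref{eq:euler} is exact, and
\[
x(1)=x+2K\sum_{j=1}^r(-1)^j\sigma(s-m_j)\,v.
\]

Let $x\in S$, and let $c_k$ be nearest to $s$ among $c_0,\dots,c_r$. Then $2\sigma(s-m_j)$ equals $(s-c_{j-1})+(s-c_j)$ for $j\le k$ and vanishes for $j>k$. The alternating sum telescopes, giving
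\begin{equation}\label{eq:score}
\Big(u+\frac vK\Big)\cdot x(1)-c_0=(-1)^k(s-c_k)+\frac{v\cdot x}{K}.
\end{equation}
On the right, the first term has absolute value at least $\delta$ and the second less than $\delta$, so the first determines the sign. It is positive if an odd number of the $c_j$ lie below $s$, and negative otherwise. This parity is the class of $x$.
\end{proof}

\begin{Remark}\label{rem:touch}
Suppose that non-closed subclasses lie in the open slabs but accumulate on the hyperplanes, so that $\delta=0$. Theorem~\ref{thm:1} still applies to every finite sample. The discrete ResNet~\eqref{eq:euler} even separates the whole regions within $\lceil M/w\rceil$ layers. Indeed, take $K=1$ and $R=\sup_S|v\cdot x|$, and include in the first layer the neuron $-n\,\sigma(v\cdot x+R)v$. There are now at most $M-1$ neurons, and the last term of~\eqref{eq:score} becomes the constant $-R$, which the classifier absorbs.

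We do not claim this extension for the continuous flow, where it is out of reach of any shear along the hyperplanes, including that of~\cite{wang}. For example, give the labels $+,-,+$ to the planar sets
\[
(-1,0)\times\{\pm1\},\quad(0,1)\times\{0\},\quad(1,2)\times\{\pm1\}.
\]
After such a shear, an affine score has the form $\alpha(y+h(s))+\beta s+\beta'$ with $h$ continuous. At $s=0$ it must be nonnegative for $y=\pm1$ and nonpositive for $y=0$. This forces $\alpha=0$, and then the score cannot change sign twice.
\end{Remark}

\section{Proof of Theorem 2}

\begin{proof}
Taking closures preserves (A) and (B), so we may assume that the subclasses are compact. It suffices to find a unit vector $u$ such that, of any two projections $u\cdot\Gamma_i$, one lies strictly to the left of the other. We then put a hyperplane in the middle of each gap.

Let $P=M(M-1)/2$ and assume $L/D>P$. Let $O_i$ be the center of the ball containing $\Gamma_i$. For a pair $p=(i,j)$ with $i<j$, put $z_p=O_i-O_j$. Every difference $q\in\Gamma_i-\Gamma_j$ satisfies
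\[
\|q-z_p\|\le D<L\le\|q\|.
\]
Hence $q\cdot z_p>0$, and $e_p=z_p/\|z_p\|$ is defined. Since $q$ is within distance $D$ of the line $\R e_p$, its angle with $e_p$ is at most $\arcsin(D/L)$.

Following Bang, choose signs $\varepsilon_p$ that maximize the length of $y=\sum_p\varepsilon_pe_p$. Expanding $\|y-2\varepsilon_pe_p\|^2\le\|y\|^2$ gives $\varepsilon_pe_p\cdot y\ge1$ for every $p$. Also $\|y\|\le P$, so $u=y/\|y\|$ makes an angle of at most $\arccos(1/P)$ with each $\varepsilon_pe_p$. The angle between $u$ and $\varepsilon_pq$ is therefore at most
\[
\arccos(1/P)+\arcsin(D/L)<\pi/2.
\]
Thus $u\cdot q$ has the sign $\varepsilon_p$ for all $q\in\Gamma_i-\Gamma_j$, as required.

If $d=1$ and $L/D>1/2$, take $u=1$. A point of one subclass lying between two points of another would force $D\ge2L$, so the subclasses do not interlace.
\end{proof}

\section{Proof of Proposition 1}

\begin{proof}
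Fix a component of $G$. Let $\mathcal L$ be its Laplacian, so that $(\mathcal Lz)_i=\sum_jw_{ij}(z_i-z_j)$, and let the rows of $X(t)$ be its points. Then $X(t)=e^{-\gamma t\mathcal L}X(0)$.

The matrix $e^{-\gamma t\mathcal L}$ has row sums $1$, because $\mathcal L\mathbf 1=0$. Its entries are nonnegative, because it equals $e^{-\gamma tc}e^{\gamma t(cI-\mathcal L)}$ and $cI-\mathcal L$ has nonnegative entries for large $c$. Each point thus remains in its convex subclass, and (B) persists.

By connectedness, $z^{\mathsf T}\mathcal Lz=\frac12\sum_{i,j}w_{ij}(z_i-z_j)^2$ vanishes only for constant $z$. So the symmetric matrix $\mathcal L$ is positive definite on $\mathbf 1^\perp$, and all points of the component converge exponentially to their mean. Taking the slowest rate and the largest constant over the components gives (A) with $D=Ce^{-\lambda t}$.
\end{proof}

\end{document}
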